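# On Learning Berk–Nash Equilibria in Misspecified Markov Decision Processes with Moving Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two examples of Anderson, Duanmu, Ghosh and Khan (2022), the support of the agent's model moves with its parameter. We ask whether Berk–Nash equilibrium still describes what a Bayesian learns in such a model. Our agent learns one parameter, the upper endpoint of a shock that she takes to be i.i.d. but whose true law depends on her action. We assume smoothness and a certainty-equivalence property, and study equilibria at which the support constraint strictly binds. Let $\tau$ be the slope of the true endpoint with respect to the believed one, and let the true density behave like the power $\alpha-1$ of the distance to its endpoint. If $\alpha=1$ and $\tau\notin\{0,1\}$, the equilibrium is learned with probability zero. If the likelihood decreases in the parameter, then beliefs converge almost surely, and the smallest equilibrium, provided $\tau\notin\{0,1\}$, is learned with positive probability if and only if $(\alpha-1)\tau>0$. If in addition feedback is negative and $\alpha>1$, we find the exact power-law exponent for the probability that the permanent error is small.

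*JEL Classification Numbers:* C11, C62, D83

## 1 Introduction

The main argument for Berk–Nash equilibrium is that learning leads to it. Building on Berk (1966), Esponda and Pouzo (2016, 2021) give conditions under which a misspecified Bayesian whose behavior settles down must settle at such an equilibrium. Anderson, Duanmu, Ghosh and Khan (2022; hereafter ADGK) carry the existence theory to infinite spaces. In two producer examples they let the agent believe in an exponential shock truncated to $[0,k\theta]$, where $\theta$ is the unknown parameter.

This truncation changes the nature of evidence. One large observation now refutes an interval of parameters forever, including an observation produced by an action that the agent later abandons. Berk–Nash equilibrium weighs observations by their long-run frequency, and so ignores it. Does the agent nevertheless learn the equilibrium?

An unlucky early observation can clearly lead her astray. One might still expect her to succeed with high probability once she is near a stable equilibrium and has ample data. This is often false: the chance of a fatal observation need not vanish, however close she comes.

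We consider a scalar parameter, i.i.d. payoff states, and an agent who regards her shocks as exogenous and acts on a certainty equivalent of her belief (Assumptions 1–3). An *edge equilibrium* is a Berk–Nash equilibrium at which the support constraint strictly binds. It has a feedback slope $\tau$ and an edge exponent $\alpha$. The case $\alpha=1$ is that of a true density that is positive and finite at its endpoint, such as a uniform or truncated exponential density. There are four results.

1. If the likelihood decreases in the parameter, beliefs converge almost surely. A limit that is not an equilibrium equals a single past observation (Theorem 1).
2. An edge equilibrium with $\alpha=1$ and $\tau\notin\{0,1\}$ is learned with probability zero. So is one with $\alpha>1$ and $\tau\notin[0,1]$, or with $\alpha<1$ and $0<\tau<1$ (Theorem 2). This does not need a decreasing likelihood.
3. With a decreasing likelihood there is a converse. If the smallest equilibrium has $\tau\notin\{0,1\}$, it is learned with positive probability exactly when $(\alpha-1)\tau>0$ (Theorem 3).
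4. With a decreasing likelihood, globally negative feedback and $\alpha>1$, the probability of ending within $r$ of the equilibrium is $r^{\gamma+o(1)}$ for an explicit $\gamma$ (Theorem 4). In a version of ADGK's cost example, $\gamma=1-1/\sqrt2$.

The closest results on convergence and stability are those of Esponda, Pouzo and Yamamoto (2021), Heidhues, Kőszegi and Strack (2021), Fudenberg, Lanzani and Strack (2021), and Frick, Iijima and Ishii (2023). Kaji, Kandori and Yamamoto (2026) study persistent misperception in correctly specified regression models. In these papers an observation does not refute an open set of parameters. In the hot stove effect of Denrell and March (2001), a bad experience persists because the agent stops sampling. Our agent receives an informative signal in every period.

Parameter-dependent supports are classical in statistics (Ibragimov and Has'minskii, 1981) and arise in the econometrics of auctions and search (Hirano and Porter, 2003; Chernozhukov and Hong, 2004). From that literature we borrow the exponential approximation of the posterior at scale $1/t$. Our subject is its interaction with misspecification and endogenous data.

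Section 2 describes the environment, and Section 3 states and applies the results. Sections 4 and 5 explain the argument, and Section 6 lists what remains open. Complete proofs are in the Appendix.

## 2 The Basic Environment

### 2.1 Notational and Conceptual Preliminaries

At each date $t=0,1,\dots$ the agent sees a payoff state $z_t$, drawn i.i.d. from a known law on a compact metric space $Z$. She chooses $x_t$ from a compact set $X$, observes a shock $y_{t+1}\ge0$, and receives $\pi(z_t,x_t,y_{t+1})$. The true law of the shock is $Q(\cdot\mid z_t,x_t)$.

She believes that the shocks are i.i.d. and independent of states and actions, with a density $f_\theta$ supported on $[0,\theta]$. The parameter lies in $\Theta=[\underline\theta,\bar\theta]$, where $\underline\theta>0$. This is a subjective Markov decision process with state $(z,y)$. In her view, actions affect neither future states nor information. She therefore maximizes her current expected payoff, whatever her discount factor $\delta\in[0,1)$.

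**Assumption 1 (Smoothness).** On $\{(\theta,y):\theta\in\Theta,\ 0\le y\le\theta\}$, the density $f_\theta(y)$ is positive and continuous, and the score $\ell(\theta,y)=\partial_\theta\ln f_\theta(y)$ exists and is continuous. The prior has a positive continuous density $p_0$ on $\Theta$.

**Assumption 2 (Certainty equivalence).** Given a belief $\mu$ and a state $z$, the unique optimal action is $x(z,a(\mu))$. Here $x:Z\times\Theta\to X$ is continuous, and $a(\mu)\in\Theta$ is a measurable function of $\mu$ satisfying
$$\int(\theta-a(\mu))\,w(\theta,a(\mu))\,\mu(d\theta)=0$$
for a fixed continuous function $w>0$.

Thus $a(\mu)$ is a weighted mean of $\mu$. Two familiar cases have this form, given unique optimal actions.

- The payoff is affine in $y$, and the mean $m(\theta)$ of $f_\theta$ has a positive continuous derivative. Take $w=(m(\theta)-m(a))/(\theta-a)$.
- $Z$ is a singleton, $X$ is an interval, and the expected payoff $U(x,\theta)$ is $C^2$, with $U_{xx}<0$, $U_{x\theta}\ne0$ and interior optima. Take $w=|U_x(x(a),\theta)/(\theta-a)|$.

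Let $G_a$ be the true law of the shock under the policy $x(\cdot,a)$, with $z$ integrated out.

**Assumption 3 (Edge).** There are $\alpha>0$ and a $C^2$ map $T:\Theta\to(0,\bar\theta)$, with $T(\underline\theta)>\underline\theta$, such that $G_a$ has density
$$\beta(a,y)\,(T(a)-y)^{\alpha-1},\qquad 0<y<T(a).$$
The function $\beta$ is positive and continuous on $\{(a,y):0<y\le T(a)\}$.

So $T(a)$ is the true endpoint when the agent acts as if the endpoint were $a$. Because $T<\bar\theta$, her model as a whole is never refuted, and Bayes' rule always applies.

We take the differential entropy of $Q(\cdot\mid z,x(z,a))$ to be integrable in $z$. Up to a finite term that does not involve $\theta$, the weighted Kullback–Leibler divergence under $x(\cdot,a)$ is then
$$K_a(\theta)=-\int\ln f_\theta\,dG_a .$$
It is finite if and only if $\theta\ge T(a)$. Optimality and stationarity determine the state-action distribution from the belief, so we identify equilibria with their beliefs.

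**Definition 2.1.** A belief $\nu$ is a *Berk–Nash equilibrium* if it is supported on the minimizers of $K_{a(\nu)}$. A parameter $\theta^*$ is an *edge equilibrium* if $T(\theta^*)=\theta^*$, if $\theta^*$ is the unique minimizer of $K_{\theta^*}$, and if
$$\kappa:=-\int\ell(\theta^*,y)\,G_{\theta^*}(dy)>0 .$$
Its *feedback slope* is $\tau=T'(\theta^*)$.

The point mass at an edge equilibrium is a Berk–Nash equilibrium. The number $\kappa$ is the right derivative of $K_{\theta^*}$ at $\theta^*$, that is, the shadow price of the support constraint.

Let $\mu_t$ be the posterior after $y_1,\dots,y_t$, and put
$$a_t=a(\mu_t),\qquad M_t=\max\{\underline\theta,y_1,\dots,y_t\}.$$
The support of $\mu_t$ is $[M_t,\bar\theta]$, so $a_t\ge M_t$. Given $\mathcal F_t=\sigma(y_1,\dots,y_t)$, the next shock has law $G_{a_t}$. A *record* occurs at $t$ if $M_t>M_{t-1}$.

We say that $\theta^*$ is *learned* on the event $\{a_t\to\theta^*\}$. This event contains the event that $\mu_t$ converges weakly to the point mass at $\theta^*$.

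### 2.2 Antecedent Results

The existence theorems of ADGK concern regular models. Regularity requires a dense set of parameters whose kernels dominate the true kernel at every state and action (their Definition 2.4(vi)). Their learning theorem further requires strictly positive model densities. Both conditions fail here, since $f_\theta$ does not dominate $G_a$ when $\theta<T(a)$. The following specialization of their Example 2 shows how this happens.

**Example 1 (Misspecified Costs).** A producer sees a productivity $z$, chooses an input $x$, and earns $z\ln x$ less her cost, with $0\ln0=0$. The true cost is $x^2\epsilon$. We take $z$ and $\epsilon$ to be independent, uniform on $[0,1]$, and i.i.d. over time. She believes that cost is $xy$, where the unit cost $y$ has density
$$f_\theta(y)=\frac{k\,e^{-ky/\theta}}{\theta(1-e^{-k})},\qquad 0\le y\le\theta,$$
for a known $k>0$. This is ADGK's family, indexed by its endpoint. The unit cost she actually observes is $y=x\epsilon$, whose support depends on her input.

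## 3 The Main Results and Applications

### 3.1 The Main Results

Assumptions 1–3 hold throughout, and "prior" always means a prior as in Assumption 1. Three of the four theorems use one more condition.

**Assumption 4 (Decreasing likelihood).** $\ell(\theta,y)<0$ whenever $0\le y\le\theta$.

This makes $M_t$ the maximum likelihood estimate. It holds for the uniform family, and for any family obtained by truncating a fixed positive continuous density at $\theta$.

Under Assumption 4, the unique minimizer of $K_a$ is $\max\{T(a),\underline\theta\}$. The Berk–Nash equilibria are therefore exactly the fixed points of $T$, and all are edge equilibria. Since $T(\underline\theta)>\underline\theta$ and $T(\bar\theta)<\bar\theta$, a smallest one exists, and it has $\tau\le1$.

**Theorem 1.** *Suppose Assumption 4 holds. Almost surely, $\mu_t$ converges to the point mass at $\theta_\infty=\lim M_t$, $a_t\to\theta_\infty$, and $T(\theta_\infty)\le\theta_\infty$. If $\theta_\infty$ is not an equilibrium, there are finitely many records and $\theta_\infty$ is the last of them. The law of $\theta_\infty$ is absolutely continuous off the set of equilibria.*

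Behavior therefore settles. The next result concerns whether it can settle at an equilibrium.

**Theorem 2.** *An edge equilibrium is learned with probability zero, for every prior, in each of the following cases:*

1. *$\alpha=1$ and $\tau\notin\{0,1\}$;*
2. *$\alpha>1$ and $\tau\notin[0,1]$;*
3. *$\alpha<1$ and $0<\tau<1$.*

**Theorem 3.** *Suppose Assumption 4 holds, and let $\theta^*$ be an equilibrium satisfying one of the following:*

1. *$\alpha>1$ and $0<\tau<1$;*
2. *$\alpha\ge1$ and $\tau=0$;*
3. *$\alpha<1$ and $\tau<0$.*

*Then $\theta^*$ is learned with positive probability for some prior, and for every prior if it is the smallest equilibrium. Consequently, if the smallest equilibrium has $\tau\notin\{0,1\}$, it is learned with positive probability if and only if $(\alpha-1)\tau>0$.*

The table shows whether an equilibrium can be learned under Assumption 4. A dash marks a case we do not settle.

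| | $\tau<0$ | $\tau=0$ | $0<\tau<1$ | $\tau>1$ |
|---|---|---|---|---|
| $\alpha<1$ | yes | – | no | – |
| $\alpha=1$ | no | yes | no | no |
| $\alpha>1$ | no | yes | yes | no |

The usual stability condition, $\tau<1$, would put "yes" throughout the first three columns. Our last result measures the failure under negative feedback.

**Theorem 4.** *Suppose Assumption 4 holds, $\alpha>1$, and $T$ is nonincreasing, with slope $\tau=-\sigma<0$ at its unique fixed point $\theta^*$. Let $\gamma$ be the unique solution in $(0,1)$ of*
$$\frac{\alpha}{(1+\sigma)^\alpha}\int_0^1v^{-\gamma}(v+\sigma)^{\alpha-1}\,dv=1. \tag{3.1}$$
*Then $\theta_\infty>\theta^*$ almost surely, and*
$$\mathbb P(\theta_\infty-\theta^*\le r)=r^{\gamma+o(1)}\qquad\text{as }r\downarrow0 .$$
*The date $N$ of the last record is almost surely finite, and $\mathbb P(N>t)=t^{-\gamma/\alpha+o(1)}$ as $t\to\infty$. In particular, $\mathbb E N=\infty$.*

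The exponents depend only on $\alpha$ and $\sigma$, and not on the prior.

### 3.2 Applications to Economic Settings

**Example 1 (continued).** The mean of $f_\theta$ is $\zeta\theta$ for a constant $\zeta=\zeta(k)$. Choose $\underline\theta<\zeta^{-1/2}$, $\bar\theta>1/(\zeta\underline\theta)$ and $X=[0,1/(\zeta\underline\theta)]$. The optimal input is $x(z,a)=z/(\zeta a)$, where $a$ is the posterior mean. Hence
$$y=T(a)\,z\epsilon,\qquad T(a)=\frac1{\zeta a}.$$
The density of $G_a$ is $T(a)^{-1}\ln(T(a)/y)$, so $\alpha=2$. For $\theta\ge T(a)$,
$$K_a(\theta)=\ln\theta+\frac{k\,T(a)}{4\theta}+\text{constant}.$$

If $k<4$, this has a positive derivative. The unique Berk–Nash equilibrium is then the edge equilibrium $\theta^*=\zeta^{-1/2}$, with $\tau=-1$. By Theorem 2, the producer's policy converges to the equilibrium policy with probability zero.

If $k<1$, Assumption 4 also holds. Her policy converges almost surely, and in the limit she uses less than the equilibrium input at every $z>0$. Equation (3.1) reads $(2-\gamma)^{-1}+(1-\gamma)^{-1}=2$, so
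$$\mathbb P(\theta_\infty-\theta^*\le r)=r^{\,1-1/\sqrt2+o(1)} .$$

**Example 2 (Neglected Price Impact).** A firm sells $x$ at a price $y$ and earns $xy-x^2/4$. It believes that $y$ is uniform on $[0,\theta]$, with $X=\Theta=[1/2,3/2]$. Its output is therefore the posterior mean of $\theta$. In truth,
$$y=(1+\tau(x-1))\,\epsilon,\qquad \mathbb P(\epsilon>1-v)=v^\alpha\quad(0\le v\le1),$$
where $0<|\tau|<1$. Then $T(a)=1+\tau(a-1)$ is a contraction, and the unique equilibrium is $\theta^*=1$. It is learned with positive probability if and only if $(\alpha-1)\tau>0$.

When $\alpha=1$, the firm's model fits the equilibrium data perfectly. Output converges almost surely, and yet almost surely not to $1$.

For $\tau>0$ this failure is caused by posterior uncertainty. A firm that acted on $M_t$ instead would never see a price above $1$, and by Lemma A.2 it would converge to the equilibrium.

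## 4 Methodological Contribution

Convergence results for misspecified learning typically average the data, through a differential inclusion or a likelihood-ratio martingale. Here the outcome turns on whether a single observation ever exceeds $\theta^*$. We call this an *overshoot*. Its conditional probability at date $t$ is
$$h_t=G_{a_t}((\theta^*,\infty)).$$
This tends to zero along any path that approaches the equilibrium, so the issue is whether $\sum h_t$ converges.

We use averaging only to locate the posterior relative to the current record, and then study the records directly. For the positive results we forbid overshoots one date at a time. The probability of learning $\theta^*$ then becomes an expectation of $\prod(1-h_t)$ under a modified process whose limit is easy to identify.

## 5 Sketch of Proofs

The following account is heuristic. Let $d_t=\theta^*-M_t$ be the gap between the equilibrium and the record. The posterior is nearly exponential above $M_t$, so $a_t\approx M_t+1/(\kappa t)$ and
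$$T(a_t)-\theta^*\approx\tau\Big(\frac1{\kappa t}-d_t\Big).$$
An overshoot is possible exactly when the left side is positive. Without feedback, $d_t$ would be of order $t^{-1/\alpha}$. This suggests three regimes.

1. If $\alpha>1$, the gap dominates. The agent acts on a parameter below $\theta^*$, which is safe under positive feedback and fatal under negative feedback.
2. If $\alpha<1$, the posterior offset dominates. She acts on a parameter above $\theta^*$, and the roles are reversed.
3. If $\alpha=1$, the two terms have the same order. Both signs recur, and feedback of either sign is fatal.

In Theorem 4, each record multiplies the gap by a nearly independent random factor, and learning ends at the first negative factor. Equation (3.1) is the Cramér condition for this killed multiplicative random walk, of the kind familiar from Goldie (1991).

## 6 Open Questions and Concluding Remarks

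With moving supports, convergence of behavior no longer implies Berk–Nash equilibrium, even when the equilibrium is unique and fits its own data perfectly. Under a decreasing likelihood, what survives is the inequality $T(\theta_\infty)\le\theta_\infty$.

We have not settled the case $\tau=1$, or the cases $\tau=0$ and $\tau>1$ when $\alpha<1$. Persistent states and additional parameters are also left open. A smoothly estimated parameter would move the action at scale $t^{-1/2}$, which suggests that the critical exponent becomes $\alpha=2$.

Finally, our agent treats her support restriction as certain. If she allowed a small probability of outliers, refutation would become reversible. It would be useful to know how long the errors found here would then last.

## A Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. The function $\beta$ lies between positive constants on the compact set $\{(a,y):\underline\theta\le y\le T(a)\}$. Hence, for all $a\in\Theta$ and $v\ge\underline\theta$,
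$$c\,(T(a)-v)_+^\alpha\le G_a((v,\infty))\le C\,(T(a)-v)_+^\alpha. \tag{A.1}$$
By Scheffé's lemma, $a\mapsto G_a$ is continuous in total variation.

We use two classical facts.

- **Lévy's zero-one law.** For $B\in\sigma(\bigcup_t\mathcal F_t)$, $\mathbb P(B\mid\mathcal F_t)\to1_B$ almost surely.
- **The conditional Borel–Cantelli lemma** (see Dubins and Freedman, 1965). Let $B_t\in\mathcal F_t$ and $p_t=\mathbb P(B_{t+1}\mid\mathcal F_t)$. Almost surely, only finitely many $B_t$ occur if $\sum p_t<\infty$, and $\sum_{s<t}1_{B_{s+1}}\big/\sum_{s<t}p_s\to1$ if $\sum p_t=\infty$.

### A.1 Proof of Theorem 1

**Lemma A.1.**

1. *Under Assumption 4, $\int(\theta-M_t)\,d\mu_t\le C/t$ and $0\le a_t-M_t\le C/t$, uniformly over histories and $t\ge1$.*
2. *Let $\theta^*$ be an edge equilibrium. If $M_t\to\theta^*$ and the empirical distribution of the shocks converges weakly to $G_{\theta^*}$, then $t(a_t-M_t)\to1/\kappa$.*

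*Proof.* Extend $\ell$ continuously to $\Theta\times[0,\bar\theta]$, and let $L_t(\theta)=t^{-1}\sum_{i\le t}\ell(\theta,y_i)$. Under $\mu_t$, the variable $v=t(\theta-M_t)$ has density proportional to
$$p_0(M_t+v/t)\exp\Big(t\int_{M_t}^{M_t+v/t}L_t\Big),\qquad 0\le v\le t(\bar\theta-M_t). \tag{A.2}$$
By Assumption 2,
$$t(a_t-M_t)=\frac{\int v\,w(\theta,a_t)\,d\mu_t}{\int w(\theta,a_t)\,d\mu_t}. \tag{A.3}$$

Under Assumption 4, (A.2) lies between $ce^{-Cv}$ and $Ce^{-cv}$. Also $\bar\theta-M_t\ge\bar\theta-\max T>0$. The mean of $v$ is therefore bounded, and part 1 follows from (A.3).

For part 2, equicontinuity gives $L_t\to L:=\int\ell(\cdot,y)\,G_{\theta^*}(dy)$ uniformly. For $\theta>\theta^*$, the average of $L$ over $[\theta^*,\theta]$ is
$$-\frac{K_{\theta^*}(\theta)-K_{\theta^*}(\theta^*)}{\theta-\theta^*}<0,$$
and it tends to $-\kappa$ as $\theta\downarrow\theta^*$. By compactness, for large $t$ the average of $L_t$ over every interval $[M_t,\theta]$ is at most $-c$.

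Thus (A.2) is dominated by $Ce^{-cv}$, and it converges pointwise to $p_0(\theta^*)e^{-\kappa v}$. By (A.3), $a_t\to\theta^*$. Dominated convergence in (A.3) then gives the limit $1/\kappa$. ∎

**Lemma A.2.** *Consider any law for the shocks on $[0,\bar\theta]^{\mathbb N}$. Almost surely on the event that the conditional law of $y_{t+1}$ given $\mathcal F_t$ converges weakly to some $G$, the empirical distribution converges to $G$ and $\lim M_t\ge\max\operatorname{supp}G$.*

*Proof.* For each $\varphi$ in a countable dense subset of $C[0,\bar\theta]$, apply the strong law for bounded martingale differences to $\varphi(y_{t+1})-\mathbb E[\varphi(y_{t+1})\mid\mathcal F_t]$. This gives the first claim. Every empirical distribution is carried by $[0,\lim M_t]$, so $G$ is too. ∎

*Proof of Theorem 1.* The sequence $M_t$ is nondecreasing and bounded, so Lemma A.1(1) gives the convergence of $\mu_t$ and $a_t$. Lemma A.2 gives $T(\theta_\infty)\le\theta_\infty$. In particular, $\theta_\infty>\underline\theta$.

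If $T(\theta_\infty)<\theta_\infty$, then $T(a_t)<M_t$ for all large $t$, and records cease. In that case $\theta_\infty=y_t$ for some $t$. Each $y_t$ has an absolutely continuous law, which proves the last claim. ∎

### A.2 Proof of Theorem 2

Fix an edge equilibrium $\theta^*$ and put $b=1/\kappa$. For $t\ge1$ define the $\mathcal F_t$-measurable variables
$$d_t=\theta^*-M_t,\qquad u_t=td_t,\qquad b_t=t(a_t-M_t),\qquad \tau_t=\int_0^1T'\big(\theta^*+v(a_t-\theta^*)\big)\,dv .$$
The *excess* $e_t=T(a_t)-\theta^*$ and the *headroom* $H_t=T(a_t)-M_t$ satisfy
$$te_t=\tau_t(b_t-u_t),\qquad tH_t=\tau_tb_t+(1-\tau_t)u_t. \tag{A.4}$$
By (A.1), the conditional probability of an overshoot at $t+1$ is of order $(e_t)_+^\alpha$. That of a record is of order $(H_t)_+^\alpha$.

Let $E=\{a_t\to\theta^*\}$. Almost surely on $E$, Lemma A.2 and the inequality $M_t\le a_t$ give $M_t\uparrow\theta^*$. Almost surely no shock equals $\theta^*$. Hence, by Lemma A.1(2), almost surely on $E$,
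$$0<d_t\to0,\qquad b_t\to b,\qquad \tau_t\to\tau. \tag{A.5}$$
In particular, there are infinitely many records on $E$.

Given $\varepsilon>0$, call a date $t$ *good* if $0<d_t<\varepsilon$, $|b_t-b|<\varepsilon$ and $|\tau_t-\tau|<\varepsilon$. On $E$ all large dates are good. The date of an overshoot is not good. The following three cases cover the theorem.

**Case 1: $\alpha\ge1$ and $\tau=-\sigma<0$.** Take $\varepsilon$ small enough that $b_s\le2b$ and $\sigma/2\le-\tau_s\le2\sigma$ at good dates. Fix a good date $t$ with gap $d$. Let $t'$ be the first later date that is a record or is not good.

For $t\le s<t'$, (A.4) gives $H_s\le(1+2\sigma)d$. The probability of a record at $s+1$ is thus at most $Cd^\alpha$, which is below $1/2$ if $\varepsilon$ is small. Since $\alpha\ge1$,
$$q:=\mathbb P(t'\text{ is good},\ t'-1<4b/d\mid\mathcal F_t)\le1-(1-Cd^\alpha)^{4b/d+1}\le1-p_1$$
for a constant $p_1>0$.

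If $t\le s<t'$ and $s\ge4b/d$, then $e_s\ge\sigma d/4$. By (A.1), a record at $s+1$ is then an overshoot with conditional probability at least a constant $p_2>0$. Therefore
$$\mathbb P(t'\text{ is finite and good}\mid\mathcal F_t)\le q+(1-p_2)(1-q)\le1-p_1p_2 .$$

Let $E'=E\cap\{\text{all dates }t\ge t_0\text{ are good}\}$. We have shown that $\mathbb P(E'\mid\mathcal F_t)\le1-p_1p_2$ for all $t\ge t_0$. Lévy's law gives $\mathbb P(E')=0$. Since $t_0$ is arbitrary, $\mathbb P(E)=0$.

**Case 2: $\alpha>1$ and $\tau>1$.** On $E$, (A.4) gives $H_t\le C/t$ for large $t$. The record probabilities are summable, so there are finitely many records. Hence $\mathbb P(E)=0$.

**Case 3: either $\alpha\le1$ and $0<\tau<1$, or $\alpha=1$ and $\tau>1$.** Put $\bar u=\infty$ if $\tau<1$, and $\bar u=\tau b/(\tau-1)$ if $\tau>1$. Then $\tau b+(1-\tau)u>0$ for $0\le u<\bar u$.

*Step 1: $\liminf u_t<\bar u$ almost surely on $E$.*

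Suppose first that $\tau<1$ and $u_t\to\infty$. With $\eta=(1-\tau)/4$, we have $H_t\ge2\eta d_t$ for large $t$. The event $\{y_{t+1}>M_t+\eta d_t\}$ then has conditional probability
$$p_t\ge cd_t^\alpha\ge cd_t,$$
so $tp_t\to\infty$. By the conditional Borel–Cantelli lemma, the number $n_t$ of these events up to date $t$ satisfies $n_t/\ln t\to\infty$. Since $d_t\le d_0(1-\eta)^{n_t}$, we get $u_t\to0$, a contradiction.

Suppose next that $\tau>1$, $\alpha=1$ and $\liminf u_t\ge\bar u$. By (A.4), $(H_t)_+=o(1/t)$, so the number of records up to $t$ is $o(\ln t)$. A record at $t+1$ multiplies the gap by at least $1-tH_t/u_t$, which exceeds $1/2$ for large $t$. Hence $d_t\ge t^{-o(1)}$ and $u_t\to\infty$. But then $H_t<0$ for all large $t$ and records cease, again a contradiction.

*Step 2.* Suppose $\mathbb P(E)>0$. By Step 1 there is $L\in(0,\bar u)$ such that $E\cap\{u_t\le L\text{ infinitely often}\}$ has positive probability. Choose $R>1$ with $RL<\bar u$. By (A.4), we can choose $\varepsilon,\eta\in(0,1)$ so that $H_s\ge2\eta/s$ at every good date with $u_s\le RL$. For some $t_0$, the event
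$$E'=E\cap\{u_t\le L\text{ infinitely often}\}\cap\{\text{all dates }t\ge t_0\text{ are good}\}$$
has positive probability.

Let $t\ge t_0$ satisfy $u_t\le L$. Then $u_s\le RL$ for all $s\in[t,Rt]$. Call such a date $s$ a *success* if it is not good or if $y_{s+1}>M_s+\eta/s$. By (A.1) and $\alpha\le1$, each date is a success with conditional probability at least $c/t$. The number of successes therefore dominates a binomial variable with $\lfloor(R-1)t\rfloor$ trials and success probability $c/t$.

By the Poisson limit, for large $t$ there are at least $\lceil RL/\eta\rceil$ successes with probability at least a constant $p>0$. Each success at a good date lowers the gap by more than $\eta/(Rt)$, and $d_t\le L/t$. That many successes therefore force a date that is not good.

So on $E'$ we have $\mathbb P(E'\mid\mathcal F_t)\le1-p$ infinitely often. This contradicts Lévy's law. ∎

### A.3 Proof of Theorem 3

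Let $\widetilde{\mathbb P}$ be the law under which $y_{t+1}$ is drawn from $G_{a_t}$ conditioned on $[0,\theta^*]$, while the agent updates as before. This is well defined because $h_t=G_{a_t}((\theta^*,\infty))<1$. For $B\in\mathcal F_t$,
$$\mathbb P(B\cap\{M_t\le\theta^*\})=\widetilde{\mathbb E}\Big[1_B\prod_{s<t}(1-h_s)\Big]. \tag{A.6}$$
Fix $B$ and let $t\to\infty$, and then extend to all events $B$ by the monotone class theorem. Taking $B=\{\lim M_t=\theta^*\}$ and using Lemma A.1(1), we obtain
$$\mathbb P(\theta^*\text{ is learned})=\widetilde{\mathbb E}\Big[1_{\{\lim M_t=\theta^*\}}\prod_{s\ge0}(1-h_s)\Big].$$
It suffices to show that $\widetilde{\mathbb P}(\lim M_t=\theta^*)>0$, and that $\sum h_t<\infty$ almost surely on this event.

Since $\tau<1$, there is $\theta_-\in[\underline\theta,\theta^*)$ with $T(\theta)>\theta$ on $[\theta_-,\theta^*)$. Write $M_\infty=\lim M_t$. Under $\widetilde{\mathbb P}$, Lemmas A.1(1) and A.2 give
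$$\min\{T(M_\infty),\theta^*\}\le M_\infty\le\theta^*.$$
So $M_\infty=\theta^*$ whenever $M_t\ge\theta_-$ for some $t$.

If $\theta^*$ is the smallest equilibrium, we may take $\theta_-=\underline\theta$, and then $\widetilde{\mathbb P}(M_\infty=\theta^*)=1$ for every prior. Otherwise, take a prior so concentrated near $\theta^*$ that $T(a_0)>\theta_-$. Then $\widetilde{\mathbb P}(M_1\ge\theta_-)>0$.

From now on we work under $\widetilde{\mathbb P}$ on $\{M_\infty=\theta^*\}$. There the conditional laws of the shocks converge to $G_{\theta^*}$, so (A.5) holds by Lemmas A.1 and A.2. Note that the conditioning can only raise the probability of a subset of $[0,\theta^*]$.

**Case 1: $\alpha>1$ and $0<\tau<1$.** By (A.4), $e_t\le C/t$ for large $t$. Hence $h_t\le Ct^{-\alpha}$, which is summable.

**Case 2: $\alpha\ge1$ and $\tau=0$.** Since $T$ is $C^2$, we have $|e_t|\le C(d_t+1/t)^2$, and so $h_t\le C(d_t+1/t)^{2\alpha}$. The dates with $d_t<1/t$ contribute a finite sum.

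At large dates with $d_t\ge1/t$, we have $|e_t|\le d_t/4$. The interval $(\theta^*-d_t/2,\ \theta^*-3d_t/8)$ then has conditional probability at least $cd_t^\alpha$. At those dates,
$$h_t\le Cd_t^{2\alpha}\le Cd_t^{1+\alpha}\le C\,\widetilde{\mathbb E}[d_t-d_{t+1}\mid\mathcal F_t].$$
Summed over all dates, the conditional expectations on the right have mean at most $d_0$. Their sum is therefore finite almost surely.

**Case 3: $\alpha<1$ and $\tau=-\sigma<0$.** Choose $\sigma b/(1+\sigma)<L<L'<b$. By (A.4), there are $\varepsilon>0$ and $\eta\in(0,1/2)$ such that
$$2\eta d_s\le H_s\le Cd_s$$
at every good date with $u_s\ge L$. At such a date the interval $(M_s+\eta d_s,\ M_s+2\eta d_s)$ lies below both $T(a_s)$ and $\theta^*$. Since $\alpha<1$, the density on it is at least $cd_s^{\alpha-1}$. Thus $d_{s+1}\le(1-\eta)d_s$ with conditional probability at least $cd_s^\alpha\ge cs^{-\alpha}$.

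Let $B_t$ be the event that $u_t>L'$ and that all dates in the window $[Lt/L',t)$ are good. Call a date $s$ in this window a *success* if it is not good, if $u_s<L$, or if $d_{s+1}\le(1-\eta)d_s$. The number of successes dominates a binomial variable with mean at least $ct^{1-\alpha}$.

On $B_t$ we have $u_s\ge sd_t>L$ throughout the window, so every success shrinks the gap by the factor $1-\eta$. Since $d_t>L'/t$, there are at most $C\ln t$ successes. Chernoff's bound gives $\widetilde{\mathbb P}(B_t)\le\exp(-ct^{1-\alpha})$ for large $t$.

By the Borel–Cantelli lemma, $u_t\le L'<b_t$ for all large $t$. Then $e_t<0$ by (A.4), and $h_t=0$.

The last assertion of the theorem follows from Cases 1 and 3 and Theorem 2, since the smallest equilibrium has $\tau\le1$. ∎

### A.4 Proof of Theorem 4

Let $\Phi(q)$ be the left side of (3.1) with $q$ in place of $\gamma$. It is continuous and strictly increasing on $[0,1)$. Moreover $\Phi(0)=1-(\sigma/(1+\sigma))^\alpha<1$, and $\Phi(q)\to\infty$ as $q\uparrow1$. So $\gamma$ is well defined.

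By Theorems 1 and 2, $\theta_\infty>\theta^*$ almost surely. After the first overshoot we have $T(a_t)\le\theta^*<M_t$, so that overshoot is the last record. Let $D_0>D_1>\dots>D_J$ be the successive values of the gap. Then $D_j>0$ for $j<J$, and $\theta_\infty-\theta^*=|D_J|$.

**Lemma A.3.** *Condition on any history with gap $d>0$. Let $W$ be the waiting time until the next record, and let $Vd$ be the gap after it. The following hold uniformly over such histories:*

1. *$\mathbb EW\le Cd^{-\alpha}$;*
2. *$V$ takes values in $[-C,1]$ and has a density bounded by $C$;*
3. *as $d\to0$, the law of $V$ converges weakly to the law with density $\alpha(1+\sigma)^{-\alpha}(v+\sigma)^{\alpha-1}$ on $(-\sigma,1)$.*

*Proof.* At every subsequent date $s$ we have $a_s\ge\theta^*-d$, and hence
$$T(a_s)\le\theta^*+Cd. \tag{A.7}$$
Until the next record, the density of $y_{s+1}$ above $\theta^*-d$ is therefore at most $Cd^{\alpha-1}$. The record probability is at most $Cd^\alpha$.

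By Lemma A.1(1), at dates $s\ge C/d$ before the next record we have $a_s\le\theta^*$, and so $T(a_s)\ge\theta^*$. The record probability is then at least $cd^\alpha$. Hence
$$\mathbb EW\le C/d+Cd^{-\alpha}\le Cd^{-\alpha}.$$
Summing over the possible dates of the next record, its density is at most $Cd^{\alpha-1}\,\mathbb EW\le C/d$. With (A.7), this proves parts 1 and 2.

Let $s_0=d^{-(1+\alpha)/2}$. The next record comes from a date before $s_0$ with probability at most $C(s_0+1)d^\alpha$, which tends to zero. At dates $s\ge s_0$ before the record, we have uniformly
$$a_s=\theta^*-d+o(d),\qquad T(a_s)=\theta^*+\sigma d+o(d).$$
By Assumption 3 and the continuity of $\beta$ at $(\theta^*,\theta^*)$, the law of $V$ given a record at $s+1$ converges to the stated law, uniformly over such dates and histories. This proves part 3. ∎

Fix $q\in(0,1)$. Parts 2 and 3 give $\mathbb E|V|^{-q}\le C$. They also give $\mathbb E[V^{-q};V>0]\to\Phi(q)$ uniformly as $d\to0$, and likewise for the integral over any subinterval of $(0,1)$.

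**Upper bounds.** Let $0<q<\gamma$. Choose $\lambda<1$ and $d_*>0$ so that $\mathbb E[V^{-q};V>0]\le\lambda$ whenever $d\le d_*$. Put $S_j=\mathbb E[D_j^{-q};\,j<J]$. Then
$$S_{j+1}\le\lambda S_j+Cd_*^{-q}\,\mathbb P(j<J,\ D_j>d_*).$$
At any date $t\ge C/d_*$ with $d_t>d_*$, we have $T(a_t)\ge\theta^*$. The gap then falls below $d_*$ with probability at least $cd_*^\alpha$. So the expected number of indices $j$ with $D_j>d_*$ is finite, and $\sum_jS_j<\infty$. Consequently
$$\mathbb E|D_J|^{-q}\le C\sum_jS_j<\infty .$$

The date $N$ is the sum of the waiting times, and $q/\alpha<1$. Subadditivity of $x\mapsto x^{q/\alpha}$, Jensen's inequality and Lemma A.3(1) give
$$\mathbb EN^{q/\alpha}\le C\sum_jS_j<\infty.$$
By Markov's inequality,
$$\mathbb P(\theta_\infty-\theta^*\le r)\le Cr^q,\qquad \mathbb P(N>t)\le Ct^{-q/\alpha}.$$

**Lower bounds.** Let $\gamma<q<1$. Choose $\varepsilon,d_*>0$ so that
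$$\mathbb E[V^{-q};\ \varepsilon\le V\le1-\varepsilon]\ge1\qquad\text{whenever }d\le d_*.$$
The gap enters $(0,d_*]$ with positive probability. This follows from (A.6), because $M_t\uparrow\theta^*$ almost surely under $\widetilde{\mathbb P}$, as shown at the start of Section A.3 for any smallest equilibrium.

Let $A_r$ be the event that the gap ever lies in $(0,r]$. If the gap is at most $r$ on entering $(0,d_*]$, then $A_r$ has occurred. Otherwise, follow the process $D_j^{-q}$ from that entry. Set it to zero and stop if a ratio $D_{j+1}/D_j$ falls outside $[\varepsilon,1-\varepsilon]$. Also stop it once $D_j\le r$.

This process is a submartingale. It starts at a value of at least $d_*^{-q}$ and stops within a bounded number of steps. Its final value is at most $(\varepsilon r)^{-q}$, and is zero off $A_r$. Optional stopping gives $\mathbb P(A_r)\ge cr^q$ for small $r$.

On $A_r$, (A.7) gives $\theta_\infty-\theta^*\le Cr$. Hence $\mathbb P(\theta_\infty-\theta^*\le r)\ge cr^q$ for small $r$.

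Once the gap is in $(0,r]$, another record is certain, but its probability at each date is at most $Cr^\alpha$. With $r=(2Ct)^{-1/\alpha}$, it takes more than $t$ periods with probability at least $1/2$. Hence $\mathbb P(N>t)\ge ct^{-q/\alpha}$ for large $t$.

Letting $q$ tend to $\gamma$ from each side completes the proof. ∎
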